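\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem*{MainTheorem}{Trajectory Policy Gradient Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\RM}{\mathit{RM}}
\newcommand{\Rb}{\overline{R}}

\title{One Perturbed Token Is Enough for the Trajectory Policy Gradient Theorem: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider reinforcement learning for large language models when only complete responses are scored. The \emph{Trajectory Policy Gradient Theorem} of He, Xia, Zhou and Wei says that such scores suffice: from them, REINFORCE and Actor-Critic estimators recover the policy gradient of the hidden token-level rewards without bias. The original proof unrolls a Bellman recursion. The shortest earlier argument we know derives REINFORCE first, and then needs one lemma to bring in a critic and another to bring in a baseline.

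We give a proof that needs neither the recursion nor these two lemmas. If the policy is changed at a single position, every weight used by these algorithms has the same mean as the response-level reward, up to an additive constant. Differentiating this one scalar identity gives all the estimators together, for arbitrary token-level rewards and any discount factor.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is a standard stage in the training of large language models (LLMs), and its feedback is usually one number per response. PPO~\cite{ppo}, GRPO~\cite{grpo}, ReMax~\cite{remax} and RLOO~\cite{rloo} are commonly run as if the last token had earned that number and the others had earned nothing. He et al.~\cite{he} call this the \emph{Zero-Reward Assumption}. Their Trajectory Policy Gradient Theorem shows that it leaves the expected gradient intact, provided that the score of a response is the discounted sum of its true token-level rewards.

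The known routes to this theorem fall into two groups. The first works with the value function, by unrolling its recursion~\cite{sutton,he} or by telescoping it~\cite{kakade}. The second, which is shorter, differentiates the probability of a whole response~\cite{spinningup,shen}. Both groups obtain one gradient formula and then convert it into the others. Each conversion needs its own argument, because the quantity being replaced is by then multiplied by a random gradient.

We make the replacements \emph{before} differentiating, when they are only statements about averages of rewards. This gives the following.

\medskip\noindent
\textbf{A proof from one identity:} The theorem follows from Eqn.~\eqref{eq:key} and the product rule. The argument uses finite sums and no cited result. In particular, it does not use the lemma that a score function has mean zero.

\medskip\noindent
\textbf{All estimators at once:} The token-level gradient, REINFORCE and Actor-Critic become instances of one formula, with or without the Zero-Reward Assumption. The two lemmas on which~\cite{he} builds are also instances of it.

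\medskip
The gradient formulas are classical, and the idea of treating one time step at a time goes back at least to Williams~\cite{williams}. Our contribution is to use that idea to dispense with the critic and baseline lemmas. Section~\ref{sec:survey} compares the proofs step by step, and Section~\ref{sec:related} gives further credit.

\section{RL Basics in LLMs}

\subsection{Problem Formulation}

We follow the setting of~\cite{he}. Fix a prompt $w_0$. A trajectory is a string $\W=w_0w_1\ldots w_T$ whose output tokens come from a finite vocabulary, and $\W_{0,t}=w_0\ldots w_t$ is its prefix. Token $w_t$ is drawn from $\pi_\theta(\cdot\,|\W_{0,t-1})$. The set of tokens allowed after a prefix does not depend on $\theta$, and their probabilities are positive and differentiable in $\theta$.

Here $T$ is the maximum response length. A response that ends earlier is filled with padding tokens of probability one and reward zero. Section~\ref{sec:unbounded} treats responses with no length limit.

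Token $w_t$ earns an unknown real reward $r_t=r(\W_{0,t-1},w_t)$, where $r$ does not depend on $\theta$. For a discount factor $\gamma$, the response-level reward is
\begin{equation}\label{eq:RM}
\RM(\W)=\sum_{t=1}^{T}\gamma^{t-1}r_t .
\end{equation}
This is the hypothesis of~\cite[Theorem 1]{he}. The objective is the expected discounted sum of the true rewards, that is,
\begin{equation}\label{eq:J}
\J(\theta)=\sum_{\W}\RM(\W)\prod_{t=1}^{T}\pi_\theta(w_t|\W_{0,t-1}).
\end{equation}

\subsection{Policy Gradient Estimators}

Write $\E$ for expectation under $\pi_\theta$, and $g_t=\nabla\log\pi_\theta(w_t|\W_{0,t-1})$ for the score of the $t$-th token. At a padding token, $g_t=0$. The estimators in question have the form $\sum_t\Psi_t\,g_t$ and differ only in the scalar weights $\Psi_t$. We call the weights \emph{unbiased} if
\begin{equation}\label{eq:goal}
\nabla\J(\theta)=\E\sum_{t=1}^{T}\Psi_t\,g_t .
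\end{equation}

\section{Trajectory Policy Gradient Theorem by One-Token Perturbation}

Table~\ref{tab:symbols} defines the remaining symbols. A \emph{completion} of a prefix is a full trajectory obtained by continuing that prefix with $\pi_\theta$. Our $\Rb_k$ is written $\E_{\W^{(k+1)}}\RM(\W^{(k+1)})$ in~\cite{he}.

\begin{table}[ht]
\centering
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$\Rb_k$ & Mean of $\RM$ over completions of $\W_{0,k}$. In particular, $\Rb_T=\RM(\W)$.\\
$G_t$ & True return from step $t$, namely $\sum_{j\ge t}\gamma^{j-t}r_j$.\\
$Q_t$ & Action value: mean of $G_t$ over completions of $\W_{0,t}$.\\
$V_{t-1}$ & State value: mean of $G_t$ over completions of $\W_{0,t-1}$.\\
$G^0_t,\ Q^0_t,\ V^0_{t-1}$ & The same three quantities under the Zero-Reward Assumption:\\
 & $\gamma=1$, the token ending the response earns $\RM(\W)$, and all others earn $0$.\\
\bottomrule
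\end{tabular}
\caption{Notation for this section.}
\label{tab:symbols}
\end{table}

\subsection{Main theory}\label{sec:main}

\begin{Theorem}\label{thm:one}
For each $t$, choose an index $k$ with $t\le k\le T$ and a real function $b$ of the prefix $\W_{0,t-1}$. Then the weights
\begin{equation}\label{eq:form}
\Psi_t=\Rb_k-b(\W_{0,t-1})
\end{equation}
are unbiased.
\end{Theorem}

\begin{proof}
Fix $\theta$, and with it the function $\Psi_t$. Draw token $t$ from $\pi_\eta$ and every other token from $\pi_\theta$. Write $\E^\eta$ for the resulting expectation, and put $\J_t(\eta)=\E^\eta\RM(\W)$.

The tokens after position $k$ still follow $\pi_\theta$, so $\E^\eta\Rb_k=\J_t(\eta)$. The tokens before position $t$ also follow $\pi_\theta$, so $\E^\eta b=\E b$. Hence
\begin{equation}\label{eq:key}
\J_t(\eta)-\E b\;=\;\E^\eta\Psi_t\;=\;
\E\left[\Psi_t\,\frac{\pi_\eta(w_t|\W_{0,t-1})}{\pi_\theta(w_t|\W_{0,t-1})}\right].
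\end{equation}
Differentiating in $\eta$ at $\eta=\theta$ gives $\nabla\J_t(\theta)=\E[\Psi_t\,g_t]$. Since $\J_t(\eta)$ is the sum~\eqref{eq:J} with $\eta$ in the $t$-th factor only, the product rule gives $\nabla\J(\theta)=\sum_t\nabla\J_t(\theta)$.
\end{proof}

It remains to recognize the weights of the algorithms as cases of~\eqref{eq:form}.

\begin{MainTheorem}[He et al.~\cite{he}]
Let $r$ and $\gamma$ be arbitrary, and let $\RM$ be given by~\eqref{eq:RM}. Each of the following choices of $\Psi_t$ is unbiased, and stays unbiased when any function of $\W_{0,t-1}$ is subtracted.
\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
 & True token-level rewards & Response-level reward & Zero-Reward Assumption\\
\midrule
REINFORCE & $\gamma^{t-1}G_t$ & $\RM(\W)$ & $G^0_t$\\[2pt]
Action value & $\gamma^{t-1}Q_t$ & $\Rb_t$ & $Q^0_t$\\[2pt]
Actor-Critic & $\gamma^{t-1}(Q_t-V_{t-1})$ & $\Rb_t-\Rb_{t-1}$ & $Q^0_t-V^0_{t-1}$\\
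\bottomrule
\end{tabular}
\end{center}
The last two columns give identical estimators, and these depend on $r$ and $\gamma$ only through $\RM$.
\end{MainTheorem}

\begin{proof}
The middle column has the form~\eqref{eq:form}, with $k=T$ or $k=t$. The past reward $c=\sum_{j<t}\gamma^{j-1}r_j$ is a function of $\W_{0,t-1}$. Eqn.~\eqref{eq:RM} and its averages over completions of $\W_{0,t}$ and of $\W_{0,t-1}$ read
\begin{equation}\label{eq:shift}
\gamma^{t-1}G_t=\RM(\W)-c,\qquad
\gamma^{t-1}Q_t=\Rb_t-c,\qquad
\gamma^{t-1}V_{t-1}=\Rb_{t-1}-c .
\end{equation}
So the first column has the form~\eqref{eq:form} too. Subtracting a function of $\W_{0,t-1}$ preserves that form, and Theorem~\ref{thm:one} applies.

The rewards of the Zero-Reward Assumption also satisfy~\eqref{eq:RM}, with $\gamma=1$ and with $c=0$ at every non-padding step. At these steps the last two columns agree by~\eqref{eq:shift}, and at the other steps $g_t=0$.
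\end{proof}

This completes the proof. The rest of the section relates it to the statements in~\cite{he} and to practice.

\begin{Remark}
In the numbering of~\cite{he}, the entry $\gamma^{t-1}Q_t$ is Lemma~1, which serves there as the definition of the token-level gradient. The freedom to subtract a function of the prefix is Lemma~2. The middle column, from top to bottom, gives the identities of Corollary~1, Theorem~1 and Theorem~2.
\end{Remark}

\begin{Corollary}\label{cor:alg}
The following weights are unbiased.
\begin{enumerate}
\item[(a)] $\RM(\W)$ minus the reward of the greedy response (ReMax), or minus the mean reward of other independent responses (RLOO).
\item[(b)] $\frac{K}{K-1}$ times the deviation of $\RM(\W)$ from the mean reward of its group of $K\ge2$ independent responses (the centering in GRPO).
\item[(c)] $\Rb_t-\Rb_{t-1}$, with each mean replaced by an average over fresh completions (the rollout estimate behind VinePPO~\cite{vine} and TRePO~\cite{he}).
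\item[(d)] $\gamma^{t-1}\sum_{k\ge t}(\gamma\lambda)^{k-t}(Q_k-V_{k-1})$ for any $\lambda$ (generalized advantage estimation~\cite{gae} with an exact critic).
\end{enumerate}
\end{Corollary}

\begin{proof}
In (a), the subtracted term is a constant once the other responses are fixed. The weight in (b) equals the RLOO weight (see also~\cite{han}). Given $\W$, the weight in (c) has mean $\Rb_t-\Rb_{t-1}$. By~\eqref{eq:shift}, the weight in (d) is
\[
\sum_{k=t}^{T}\lambda^{k-t}(\Rb_k-\Rb_{k-1})
=(1-\lambda)\sum_{k=t}^{T-1}\lambda^{k-t}(\Rb_k-\Rb_{t-1})+\lambda^{T-t}(\Rb_T-\Rb_{t-1}).
\]
The coefficients on the right sum to one. Each bracket has the form~\eqref{eq:form}, so its product with $g_t$ has mean $\nabla\J_t(\theta)$.
\end{proof}

\begin{Remark}
He et al.\ also describe $\Rb_{t-1}$ as a near-optimal baseline, a property that their main theorem does not use. The precise statement is standard~\cite{greensmith}. Take the prefix $\W_{0,t-1}$ as the prompt, and suppose $\E\|g_t\|^2>0$. The mean of $(\Rb_t-b)g_t$ does not depend on the constant $b$, so its total variance is least when the quadratic $\E[(\Rb_t-b)^2\|g_t\|^2]$ is least. This happens at $b=\E[\Rb_t\|g_t\|^2]/\E\|g_t\|^2$, which equals $\Rb_{t-1}$ exactly when $\Rb_t$ and $\|g_t\|^2$ are uncorrelated.
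\end{Remark}

\subsection{Responses without a length limit}\label{sec:unbounded}

The proof in~\cite{he} unrolls finitely many steps and does not discuss convergence. Without a length limit, some further hypothesis is necessary. For example, let a model think for $n\ge1$ steps with probability $2^{-n}$. It then earns reward $1$ with probability $\sigma(4^n\theta)$ and $0$ otherwise, where $\sigma$ is the logistic function and $\gamma=1$. Then
\[
\frac{\J(4^{-n})-\J(0)}{4^{-n}}\ge 2^n\bigl(\sigma(1)-\tfrac12\bigr)\longrightarrow\infty,
\]
so $\J$ has no derivative at $0$. Ordinary boundedness and tail conditions rule this out.

\begin{Corollary}
Let $T=\infty$ and $0\le\gamma\le1$, and let $L$ be the number of non-padding tokens. Suppose that $|r|\le C$. Suppose also that, for all $\eta$ in an open ball around $\theta$, we have $\|\nabla\log\pi_\eta\|\le C$ and $\Pr_\eta(L\ge j)\le a_j$, where $\sum_j ja_j<\infty$. Then all nine weights in the Trajectory Policy Gradient Theorem are unbiased.
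\end{Corollary}

\begin{proof}
Apply Theorem~\ref{thm:one} with horizon $j$ to the single reward $\gamma^{j-1}r_j$. Its mean has gradient $\sum_{t\le j}\E[\gamma^{j-1}r_jg_t]$, a sum of $j$ terms, each of norm at most $C^2a_j$ throughout the ball. We may therefore differentiate $\J$ term by term and rearrange:
\[
\nabla\J(\theta)=\sum_{t\ge1}\E[\gamma^{t-1}G_t\,g_t].
\]
For fixed $t$, Eqns.~\eqref{eq:key} and~\eqref{eq:shift} hold as before, with $\Rb_\infty=\RM(\W)$. The right side of~\eqref{eq:key} is still a finite linear combination of values of $\pi_\eta$. So $\E[\Psi_tg_t]=\nabla\J_t(\theta)$ for all nine weights, and $\nabla\J(\theta)=\sum_t\E[\Psi_tg_t]$.

Finally, on the event $\{L\ge t\}$, each $|\Psi_t|$ is at most a sum of two terms $C\,\E[L\,|\,\W_{0,k}]$ with $t-1\le k\le\infty$. That event is determined by $\W_{0,t-1}$, and $g_t=0$ outside it. Hence
\[
\sum_t\E\|\Psi_tg_t\|\le 2C^2\sum_t\E[L\,\mathbf 1_{L\ge t}]=2C^2\,\E L^2<\infty,
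\]
and the sum may be moved inside the expectation.
\end{proof}

\section{Survey of Proof Methodologies}\label{sec:survey}

We now set out what the earlier routes need in order to reach the same theorem.

\subsection{Value-function Approaches}

\noindent\textbf{Bellman unrolling~\cite{sutton,he}:}
He et al.\ differentiate the recursion for the value function and unroll it to obtain the weight $\gamma^{t-1}Q_t$. They next prove a baseline lemma and use it to add back the past rewards, which gives $\Rb_t$. REINFORCE and Actor-Critic are then handled by separate arguments.

\medskip\noindent\textbf{Performance difference~\cite{kakade}:}
A telescoping sum expresses $\J(\eta)-\J(\theta)$ through the advantages of $\pi_\theta$, averaged over the states visited by $\pi_\eta$. After one checks that the change in the state distribution contributes nothing to first order, this gives the Actor-Critic weight. Reaching the other weights takes steps (S2) and (S3) below.

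\subsection{Score-function Approaches}

\noindent\textbf{Whole responses~\cite{spinningup,shen}:}
This is the shortest earlier route we know. Apart from the bookkeeping~\eqref{eq:shift}, which it shares with our proof, it consists of three vector identities:
\begin{align}
\nabla\J(\theta)&=\E\bigl[\RM(\W)\,\nabla\log\textstyle\prod_t\pi_\theta(w_t|\W_{0,t-1})\bigr]=\textstyle\sum_t\E[\RM(\W)\,g_t],\tag{S1}\\
\E[\RM(\W)\,g_t]&=\E\bigl[\E[\RM(\W)\,|\,\W_{0,t}]\,g_t\bigr]=\E[\Rb_t\,g_t],\tag{S2}\\
\E[b\,g_t]&=\E\bigl[b\,\E[g_t\,|\,\W_{0,t-1}]\bigr]=\E\bigl[b\,\nabla\textstyle\sum_w\pi_\theta(w|\W_{0,t-1})\bigr]=0.\tag{S3}
\end{align}
Our proof uses only as much calculus as (S1): one product rule and one logarithmic derivative. The critic lemma (S2) and the baseline lemma (S3) are replaced by the observation that the tokens on either side of position $t$ are sampled as before. The price is the definition of $\E^\eta$. Table~\ref{tab:compare} records the difference.

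\medskip\noindent\textbf{Prefixes~\cite{siboni}:}
Siboni decomposes the objective over prefixes and obtains the reward-to-go weight directly, so past rewards need not be cancelled. To continue from there to Actor-Critic, one still needs a step like (S2) for $Q_t$ and (S3) for $V_{t-1}$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Ingredient & He et al. & (S1)--(S3) & This paper\\
\midrule
Recursion on the value function & yes & no & no\\
Lemma that the score has mean zero & yes & yes & no\\
Conditioning a product of a weight and a score & yes & yes & no\\
Uses of the identity $\nabla p=p\,\nabla\log p$ & 2 & 2 & 1\\
Sampler perturbed at one position & no & no & yes\\
\bottomrule
\end{tabular}
\caption{What each proof uses to cover both REINFORCE and Actor-Critic.}
\label{tab:compare}
\end{table}

\section{Potential Impacts and Future Work}

\subsection{Potential Impacts}

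\noindent\textbf{A test for new estimators:}
A proposed weight can be checked without computing a gradient. Change the distribution of token $t$ alone, and ask whether the mean of the weight moves by the same amount as the mean reward. If it does for every $t$, the proof of Theorem~\ref{thm:one} applies and the weight is unbiased.

\medskip\noindent\textbf{Agreement beyond first order:}
Eqn.~\eqref{eq:key} holds for every $\eta$, however far from $\theta$. Token-level and response-level weights therefore predict exactly the same gain from any change of the policy at one position.

\subsection{Limitations and future work}

The score-function proof is already short. Our saving over it is its two auxiliary lemmas, which is much less than the saving over the proof in~\cite{he}.

Like that proof, ours concerns the core on-policy formulas. Clipping, division by a sample standard deviation, bootstrapping from an inexact critic and sampling completions at another temperature can each introduce bias, and we make no claim for them. It would be useful to bound those biases through the amount by which~\eqref{eq:key} fails.

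\section{Related Work}\label{sec:related}

\noindent\textbf{One step at a time:}
The closest precedent is Williams's treatment of episodic REINFORCE~\cite{williams}, which unfolds a network in time and sums the derivatives with respect to the copies of each weight. Our identity $\nabla\J=\sum_t\nabla\J_t$ is that device. Product rules of the same kind underlie measure-valued differentiation~\cite{heidergott}. Evaluating a one-step change of policy by continuing with a fixed policy is the basis of conservative policy iteration~\cite{kakade} and of policy search by dynamic programming~\cite{psdp}. For the Actor-Critic weight, the right side of~\eqref{eq:key} is one term of the surrogate objective of~\cite{kakade}, which PPO clips~\cite{ppo}.

\medskip\noindent\textbf{Families of weights:}
Schulman et al.~\cite{gae} list the interchangeable weights, and the letter $\Psi_t$ is theirs. Weber et al.~\cite{weber} give a critic-minus-baseline formula for general stochastic computation graphs, which covers the statement of Theorem~\ref{thm:one}. They define critics and baselines by the properties expressed in (S2) and (S3).

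\medskip\noindent\textbf{Equivalent rewards:}
The fact that rewards can be moved along a trajectory without changing the objective is the return equivalence used in RUDDER~\cite{rudder}. It is closely related to potential-based shaping~\cite{ng}, and Eqn.~\eqref{eq:shift} is its form for prefixes of text.

\end{document}
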